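# A Short Proof of Lagrange-Type Duality for Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Constraint qualifications are usually the price of an attained dual optimum in convex programming. Suzuki and Kuroiwa prove that a feasible inequality given by a real-valued separable convex function on $\mathbb{R}^n$ always satisfies the closed cone constraint qualification for quasiconvex programming. They deduce a Lagrange-type duality theorem for real-valued convex objective functions. Their proof treats the cases with and without a Slater point separately, and relies on several earlier theorems on constraint qualifications.

In this paper, we give a short proof of both results from the definitions. Its core is a comparison of a half-space with one compact simplex. The proof also identifies the cone in the constraint qualification, and shows that one multiplier is enough. By a separate elementary argument, we obtain the same conclusions for feasible systems of finitely many real-valued separable convex inequalities.

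**Keywords** separable convex programming · Lagrange-type duality · closed cone constraint qualification · support function

**Mathematics Subject Classification (2000)** 90C25 · 26B25

## 1 Introduction

A duality theorem for a convex program makes two assertions: the primal and dual values agree, and the dual value is attained. In general, both can fail. For separable convex programs, Tseng [1] shows that the first assertion needs no constraint qualification. Jeyakumar and Li obtain the second for separable sublinear constraints with a sublinear objective function in [2]. In [3], they characterize the separable convex constraints for which it holds for every real-valued convex objective function. Not all separable convex constraints have this property.

In [4–6], Suzuki and Kuroiwa develop Lagrange-type duality, in which the constraint is replaced by affine inequalities obtained from its quasiaffine minorants. The corresponding qualification is the closed cone constraint qualification for quasiconvex programming, Q-CCCQ. The main result of [7] is that a feasible real-valued separable convex inequality satisfies the Q-CCCQ, and hence admits Lagrange-type duality [7, Theorems 3.1 and 3.2].

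The proof in [7] has two branches. If there is a Slater point, it passes through the Farkas–Minkowski qualification and quotes known implications. If there is none, it describes the feasible set as a product of possibly unbounded intervals, estimates the constraint function beyond each endpoint, and applies a criterion from [5]. Duality is then obtained from a theorem of [6]. The only other route known to us deduces the criterion from Tseng's theorem, which leaves the work to [1].

In this paper, we prove the two theorems directly. We need no case distinction on the Slater condition, no description of the feasible set, no endpoint estimates, and no result from [1–7]. Separability enters once, through the identity

$$g(x)+g(0)=g(u)+g(x-u), \tag{1}$$

where $u$ is obtained from $x$ by replacing some coordinates by zero. The only facts we quote are the continuity of real-valued convex functions and the separation theorem. The inequality that we aim at, Lemma 3.1, is the criterion of [5], and is also the aim of the proof in [7]. Our contribution is its short proof, together with a direct passage to the two theorems.

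Section 2 fixes the notation. Section 3 contains the proof of the main result. Section 4, which is not needed for that proof, treats finitely many constraints and ends with an example.

## 2 Preliminaries

We write $e_1,\dots,e_n$ for the standard basis of $\mathbb{R}^n$ and $S$ for the unit sphere. We identify $w\in\mathbb{R}^n$ with the linear function $\langle w,\cdot\rangle$, and put $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The support function of a nonempty set $A\subset\mathbb{R}^n$ is

$$\delta_A^*(w):=\sup_{x\in A}\langle w,x\rangle .$$

Its epigraph $\operatorname{epi}\delta_A^*$ is a closed convex cone, since it is the intersection of the half-spaces $\{(w,\delta):\langle w,x\rangle\le\delta\}$ over $x\in A$.

A function $g$ is called *separable convex* if $g(x)=\sum_{i=1}^n g_i(x_i)$ with convex functions $g_i:\mathbb{R}\to\mathbb{R}$. Such a function satisfies (1), because $\{u_i,x_i-u_i\}=\{x_i,0\}$ for each $i$.

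The following notions are those of [4, 7]; see also [8]. Let $Q$ be the set of lower semicontinuous non-decreasing functions from $\mathbb{R}$ to $[-\infty,\infty]$. For any $k:\mathbb{R}\to[-\infty,\infty]$, put

$$k^{-1}(0):=\sup\{t\in\mathbb{R}:k(t)\le 0\}.$$

For a real-valued convex function $g$ on $\mathbb{R}^n$ and $w\in\mathbb{R}^n$, put

$$G_g:=\{(k,w)\in Q\times\mathbb{R}^n: k\circ w\le g\},\qquad g_w(t):=\inf\{g(x):\langle w,x\rangle\ge t\}.$$

The function $g_w$ is non-decreasing, and $g_w\circ w\le g$.

**Definition 2.1** [6, 7] A feasible inequality $\{g(x)\le0\}$ satisfies the Q-CCCQ if the set

$$K_g:=\operatorname{cone}\operatorname{conv}\bigcup_{(k,w)\in G_g}\{(w,\delta)\in\mathbb{R}^{n+1}:k^{-1}(0)\le\delta\}+\{0\}\times[0,\infty[$$

is closed. A finite system $\{h_j(x)\le 0: j=1,\dots,p\}$ satisfies the Q-CCCQ if $\{\max_j h_j(x)\le0\}$ does.

Real-valued convex functions on $\mathbb{R}^n$ are continuous [9, Corollary 10.1.1], and two disjoint nonempty convex subsets of a Euclidean space can be separated by a hyperplane [9, Theorem 11.3]. We use separation in the following standard form.

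**Lemma 2.1** *Let $A\subset\mathbb{R}^n$ be nonempty and convex, let $f$ be a real-valued convex function on $\mathbb{R}^n$, and let $\mu\in\mathbb{R}$ satisfy $f\ge\mu$ on $A$. Then there is $v\in\mathbb{R}^n$ such that $\delta_A^*(v)\in\mathbb{R}$ and*

$$f(x)+\langle v,x\rangle-\delta_A^*(v)\ge\mu\qquad\text{for all }x\in\mathbb{R}^n .$$

*Proof* Separating $\{(x,r):r>f(x)\}$ from $A\times\{\mu\}$ gives $(v,\beta)\ne0$ with

$$\langle v,x\rangle+\beta r\ge\langle v,a\rangle+\beta\mu\qquad(x\in\mathbb{R}^n,\ r>f(x),\ a\in A).$$

Letting $r\to\infty$ gives $\beta\ge0$. If $\beta=0$, then $\langle v,\cdot\rangle$ is bounded below on $\mathbb{R}^n$, so $v=0$, which is impossible. Hence we may assume $\beta=1$. Now let $r\downarrow f(x)$ and take the supremum over $a$. □

## 3 Lagrange-Type Duality for a Separable Convex Constraint

Throughout this section, $g$ is a separable convex function on $\mathbb{R}^n$, and $A:=\{x:g(x)\le0\}$ is nonempty. The following lemma is the only place where separability is used.

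**Lemma 3.1** *If $w\in\mathbb{R}^n$ and $t>\delta_A^*(w)$, then $g_w(t)>0$.*

*Proof* After a translation, we may assume that $0\in A$, so that $t>0$. The set $H:=\{x:\langle w,x\rangle\ge t\}$ is disjoint from $A$, so $g>0$ on $H$. Suppose, contrary to the claim, that $\inf_H g=0$. Then $H\neq\emptyset$, so $w\ne0$.

Given $y\in\mathbb{R}^n$, choose $\theta\in\,]0,1[$ so small that $\theta\langle w,y\rangle+(1-\theta)t>\delta_A^*(w)$. For each $x\in H$, the point $\theta y+(1-\theta)x$ lies outside $A$, and hence $\theta g(y)+(1-\theta)g(x)>0$. Taking the infimum over $x\in H$ gives $g(y)\ge0$. Thus $g\ge0$ on $\mathbb{R}^n$, and $g(0)=0$.

Consider the compact simplex

$$\Delta:=\operatorname{conv}\{(t/w_i)e_i:w_i\ne0\}\subset H .$$

Given $x\in H$, let $u$ be obtained from $x$ by replacing by zero each coordinate with $w_ix_i\le0$. Then $\rho:=t/\langle w,u\rangle$ belongs to $]0,1]$. Moreover $\rho u\in\Delta$, with weights $w_iu_i/\langle w,u\rangle$. By convexity, $g\ge 0=g(0)$, and (1),

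$$g(\rho u)\le g(u)\le g(u)+g(x-u)=g(x).$$

Therefore $\inf_H g\ge\min_\Delta g>0$, a contradiction. □

For each $x\in A$, we have $g_w(\langle w,x\rangle)\le g(x)\le0$. Together with Lemma 3.1, this gives

$$g_w^{-1}(0)=\delta_A^*(w)\qquad\text{for all }w\in\mathbb{R}^n. \tag{2}$$

We now obtain Theorem 3.1 of [7], with an explicit description of the cone. The lower semicontinuous hull of $g_w$ is used in the same way in [7, Example 4.1], following [5, 6].

**Theorem 3.1** *Let $g$ be a separable convex function on $\mathbb{R}^n$ such that $A=\{x:g(x)\le0\}$ is nonempty. Then $K_g=\operatorname{epi}\delta_A^*$. In particular, $\{g(x)\le0\}$ satisfies the Q-CCCQ.*

*Proof* If $(k,w)\in G_g$ and $x\in A$, then $k(\langle w,x\rangle)\le0$, so $\langle w,x\rangle\le k^{-1}(0)$. Thus $\delta_A^*(w)\le k^{-1}(0)$. Since $\operatorname{epi}\delta_A^*$ is a convex cone containing $\{0\}\times[0,\infty[$, it contains $K_g$.

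Conversely, let $(w,\delta)\in\operatorname{epi}\delta_A^*$, and put $k(t):=\sup_{s<t}g_w(s)$. This function is non-decreasing and left-continuous, so $k\in Q$. Since $k\le g_w$, we have $(k,w)\in G_g$. By Lemma 3.1, $k(t)>0$ for every $t>\delta$. Hence $k^{-1}(0)\le\delta$, and $(w,\delta)\in K_g$. □

Next we obtain Theorem 3.2 of [7], with the additional bound $m\le1$. The case $m=0$ means that the sum below is empty. This case must be allowed, since for $A=\mathbb{R}^n$ no $w\in S$ has $g_w^{-1}(0)\in\mathbb{R}$.

**Theorem 3.2** *Let $g$ be a separable convex function on $\mathbb{R}^n$ such that $A=\{x:g(x)\le0\}$ is nonempty. For every real-valued convex function $f$ on $\mathbb{R}^n$, there is a set $\{w_1,\dots,w_m\}\subset S$ with $m\le1$ such that each $g_{w_j}^{-1}(0)$ is finite and*

$$\inf_{x\in A}f(x)=\max_{\lambda\in\mathbb{R}^m_+}\ \inf_{x\in\mathbb{R}^n}\Big\{f(x)+\sum_{j=1}^m\lambda_j\big(\langle w_j,x\rangle-g_{w_j}^{-1}(0)\big)\Big\}.$$

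*Proof* Let $\mu:=\inf_A f$. If $\mu=\inf_{\mathbb{R}^n}f$, take $m=0$. Otherwise $\mu$ is finite, and the vector $v$ given by Lemma 2.1 is nonzero. Put $w_1:=v/\|v\|$. By (2), $g_{w_1}^{-1}(0)=\delta_A^*(v)/\|v\|\in\mathbb{R}$. For every $\lambda_1\ge0$, the term added to $f$ is nonpositive on $A$, so the inner infimum is at most $\mu$. For $\lambda_1=\|v\|$, it is at least $\mu$ by Lemma 2.1. □

*Remark 3.1* If $g$ has no Slater point, then $A$ is the set of minimizers of $g$, and so it is the product of the intervals on which the $g_i$ are minimal. Let $a_i\le b_i$ be their endpoints, possibly infinite. Then (2) reads

$$g_w^{-1}(0)=\sum_{w_i>0}w_ib_i+\sum_{w_i<0}w_ia_i,$$

which is Theorem 4.1 of [7].

## 4 Finitely Many Separable Convex Constraints

At the beginning of [7, Section 3], finitely many constraints are reduced to one by the assertion that their maximum is again separable. This assertion is not correct: the function $\max\{x_1,x_2\}$ violates (1) for $x=(1,1)$ and $u=(1,0)$. The conclusions nevertheless hold for finite systems, as we now show.

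The next lemma is a primal form of the absence of a duality gap. It also follows from Tseng's theorem [1] and Lemma 2.1, so we do not claim the statement as new. We give a direct proof built from two classical devices. One is to single out the constraints that vanish on the feasible set; compare [10]. The other is to move backwards along a recession direction until a coordinate vanishes, as in the usual proof that finitely generated cones are closed; see [11] for related asymptotic arguments.

**Lemma 4.1** *Let $h_1,\dots,h_p$ be separable convex functions on $\mathbb{R}^n$ such that $A:=\{x:h_j(x)\le0\text{ for all }j\}$ is nonempty. Let $f$ be a real-valued convex function on $\mathbb{R}^n$ with $f\ge0$ on $A$. Then there is no sequence $(x^\nu)$ with $\limsup f(x^\nu)<0$ and $\limsup h_j(x^\nu)\le0$ for all $j$.*

*Proof* We use induction on $p$. The case $p=0$, in which $A=\mathbb{R}^n$, is trivial. Let $p\ge1$, and suppose that such a sequence exists.

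*Case 1. Some constraint function, say $h_p$, is negative at a point $z\in A$.*

The convex function $\tilde f:=\max\{f,h_p\}$ is nonnegative on $\{x:h_j(x)\le0\text{ for all }j<p\}$. Put $y^\nu:=\theta z+(1-\theta)x^\nu$ with $\theta>0$ small. By convexity, $\limsup\tilde f(y^\nu)<0$, and $\limsup h_j(y^\nu)\le0$ for $j<p$. This contradicts the induction hypothesis.

*Case 2. Every $h_j$ vanishes on $A$.*

We may assume that $0\in A$. Take $v$ from Lemma 2.1 with $\mu=0$, so that $\langle v,x^\nu\rangle\ge\delta_A^*(v)-f(x^\nu)$. After discarding finitely many terms, there is $t>\delta_A^*(v)$ such that

$$\langle v,x^\nu\rangle\ge t\ \text{ for all }\nu,\qquad \limsup h_j(x^\nu)\le0\ \text{ for all }j. \tag{3}$$

Every sequence has a subsequence whose terms share one sign pattern in $\{-,0,+\}^n$. Among all sequences that satisfy (3) and have a constant sign pattern, choose one with the fewest nonzero coordinates, and call it $(x^\nu)$ again.

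A cluster point of this sequence would belong to $A$ and satisfy $\langle v,x\rangle\ge t$, which is impossible. Hence $\|x^\nu\|\to\infty$, and we may assume that $x^\nu/\|x^\nu\|\to d\in S$. For $\tau\ge0$ and large $\nu$, convexity and $h_j(0)=0$ give

$$h_j\Big(\frac{\tau x^\nu}{\|x^\nu\|}\Big)\le\frac{\tau}{\|x^\nu\|}\,h_j(x^\nu).$$

Passing to the limit, we get $\tau d\in A$, and therefore $h_j(\tau d)=0$, for all $\tau\ge0$. Since $\delta_A^*(v)<\infty$, we have $\langle v,d\rangle\le0$. By (3), it follows that $\langle v,d\rangle=0$.

Write $h_j(x)=\sum_i h_{j,i}(x_i)$. For fixed $j$, the convex functions $\tau\mapsto h_{j,i}(\tau d_i)$ sum to zero on $[0,\infty[$. Each of them is therefore also concave, and so affine. Their slopes $c_{j,i}$ satisfy $\sum_i c_{j,i}=0$, and $c_{j,i}=0$ if $d_i=0$. Put

$$\tau_\nu:=\min\{x_i^\nu/d_i:d_i\ne0\},\qquad y^\nu:=x^\nu-\tau_\nu d .$$

If $d_i\ne0$, then $x_i^\nu$ has the sign of $d_i$, and both $x_i^\nu$ and $y_i^\nu$ are nonnegative multiples of $d_i$. Consequently,

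$$h_j(y^\nu)=h_j(x^\nu)-\tau_\nu\sum_i c_{j,i}=h_j(x^\nu),\qquad\langle v,y^\nu\rangle=\langle v,x^\nu\rangle .$$

Thus $(y^\nu)$ satisfies (3), and each $y^\nu$ has fewer nonzero coordinates than $x^\nu$. A subsequence with a constant sign pattern contradicts the choice of $(x^\nu)$. □

**Theorem 4.1** *Let $h_1,\dots,h_p$ be separable convex functions on $\mathbb{R}^n$, let $g:=\max_j h_j$, and assume that $A=\{x:g(x)\le0\}$ is nonempty. Then the conclusions of Theorems 3.1 and 3.2 hold for $g$.*

*Proof* Let $t>\delta_A^*(w)$. If $g_w(t)\le0$, there is a sequence with $\langle w,x^\nu\rangle\ge t$ and $\limsup g(x^\nu)\le0$. This contradicts Lemma 4.1 for $f:=\delta_A^*(w)-\langle w,\cdot\rangle$. Hence the conclusion of Lemma 3.1 holds for $g$, and the rest of Section 3 up to and including Theorem 3.2 applies unchanged. □

We close with a function familiar from the classical examples of duality gaps. It shows that we can drop neither separability in Theorem 3.2 nor finiteness of the system in Theorem 4.1.

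*Example 4.1* Let $g(x):=\|x\|-x_1$ on $\mathbb{R}^2$. This is the supremum of the linear, hence separable, functions $\langle u-e_1,\cdot\rangle$ with $u\in S$, and $A=[0,\infty[\,\times\{0\}$.

Let $w\in S$ have a nonnegative first coordinate, and let $t\in\mathbb{R}$. For $s\ge0$, we have $\langle w,tw+se_1\rangle\ge t$, while $g(tw+se_1)\to0$ as $s\to\infty$. Hence $g_w^{-1}(0)=\infty$. Thus only vectors with a negative first coordinate can occur in the dual problem, and no nonnegative combination of such vectors equals $e_2$. For $f(x):=-x_2$, every dual value is therefore $-\infty$, although $\inf_A f=0$.

## 5 Conclusions

For a feasible real-valued separable convex inequality, we have proved the Q-CCCQ and the Lagrange-type duality theorem of [7] from one elementary lemma. The lemma says that the constraint function is bounded away from zero on every closed half-space at a positive distance from the feasible set. It yields $K_g=\operatorname{epi}\delta_A^*$ directly, and one separation then gives duality with at most one multiplier. In Section 4, we have proved the same conclusions for feasible finite systems of such inequalities, and Example 4.1 shows that the duality theorem can fail for infinite systems.
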